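# Rating quality in football: How fine can the grid of an Expected Threat model be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected Threat (xT) models are used to rate players, but current guidelines choose their grid by controlling the largest error over all game states. This paper asks what the ratings themselves require. For a Markov model on the continuous pitch, we determine the bias of the ratings on every grid, including grids with more cells than actions. An action that is also part of the training data loses an explicit fraction of its value, which a simple leave-one-out factor largely restores. With $N$ actions, $M$ cells and Lipschitz dynamics, the corrected ratings have an asymptotically normal error of order $N^{-1/2}$ that does not depend on the grid. It suffices that $M\gg\sqrt N$ and that far fewer than $\sqrt N$ actions come from rarely visited cells. If play covers the whole pitch, this allows all grids with $\sqrt N\ll M\ll N/\log N$. The result extends to every Hölder exponent above $1/2$, and no method attains this rate below $1/2$. In an example, the grids on which the largest error vanishes and the grids that give accurate ratings form disjoint ranges.

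**Keywords:** Sports analytics, Football scouting, Possession Value Model, Markov chains, Undersmoothing, Poisson processes

## 1 Introduction

A club that builds an Expected Threat model (Rudd, 2011; Singh, 2018) has one important choice to make: how finely to divide the pitch. A coarse grid treats different situations as equal, while a fine grid leaves few observations per cell. The model is then used to value actions, and the values are added up to rate players.

Van Arem, Söhl, Bruinsma and Jongbloed (2026) give guidelines for this choice. In their simulations, the largest error over the $M$ game states scales like $M^{1.01}/N^{0.51}$ for $N$ training actions. They find how large this error may be before too many players end up in the wrong quartile on a $16\times12$ grid, and they apply that threshold to other grids. The resulting rule limits $M$ to roughly a constant times $\sqrt N$.

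However, a rating adds up the errors of many cells, and these errors may cancel. The worst cell may also be one from which hardly any action is played. It is therefore unclear whether a finer grid harms the ratings in the way that it harms the largest error.

This paper has two aims: (1) to determine how the error of a player rating depends on the grid, and (2) to find the grids on which that dependence disappears.

We first describe a model in which different grids can be compared. We then derive the bias and variance of the ratings, and combine them into an expansion of the rating error. Exactly solvable examples show that the conditions are close to necessary. In particular, $\sqrt N$ turns out to be the lower end of the useful range of $M$. Finally, we translate the results into rules of thumb. All proofs are in the appendix.

## 2 Expected Threat model

### 2.1 Theoretical framework

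Let the pitch be $\mathcal X=[0,1]^2$. A possession starts at a point with law $\mu$. An action from $x$ scores with probability $g(x)$, moves the ball to $dy$ with probability $t(x,y)\mu(dy)$, and otherwise loses the ball. With $T\phi(x)=\int t(x,y)\phi(y)\mu(dy)$, the Expected Threat $v=xT$ solves
$$v=g+Tv.$$

An action $e$ has a start $x_e$ and an end $y_e$, which is a point, a goal or a loss. We write $\Delta_e\phi=\phi(y_e)-\phi(x_e)$. The function $v$ and its approximations equal $1$ at a goal and $0$ at a loss. Their differences, and indicators of cells, equal $0$ at both.

Fix a player. The mark $a_e\in\{0,1\}$ indicates whether action $e$ counts towards that player's rating. This covers counting all of the player's actions, as well as counting only completed moves. Given the path of the ball, the marks are independent, and the law of $a_e$ depends only on $(x_e,y_e)$. Let $\bar a(x)$ be the probability that an action from $x$ counts, and let $t_a(x,y)\le t(x,y)$ be the density of the moves that count.

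For constants $C_0\ge3$, $\gamma<1$ and $0<\alpha\le1$, we assume the following.

- **(A1)** The law $\mu$ has a Lebesgue density of at most $C_0$.
- **(A2)** For all $x$, $\int t(x,y)\mu(dy)\le\gamma$.
- **(A3)** The functions $t,t_a,g,\bar a$ are bounded by $C_0$ and are $\alpha$-Hölder with constant $C_0$.

The density of $\mu$ need not be smooth or bounded away from zero, so parts of the pitch may be visited very rarely. Throughout, $c$ and $C$ denote positive constants that depend only on $C_0,\gamma,\alpha$.

Let $\nu(B)$ be the expected number of actions per possession that start in $B$. The player's long-run rating is
$$R=\int\rho\,d\nu,\qquad\text{where }\rho(x)=\mathbb E_x[a_e\Delta_ev].$$
A rating per 90 minutes is a fixed multiple of $R$.

### 2.2 Estimation

The training data consist of a Poisson number, with mean $n$, of independent possessions. The number of actions $N$ is then of order $n$. The grid consists of $M$ congruent rectangles of diameter at most $C_0/\sqrt M$. Cells with $\nu(B)=0$ are ignored.

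Let $K_B$ be the number of training actions from cell $B$. The estimate $\hat v=\widehat{xT}$ is constant on cells and solves
$$\sum_{e\text{ from }B}\Delta_e\hat v=0\qquad\text{whenever }K_B>0.\tag{1}$$
It is set to zero on empty cells. This is the usual estimate by counting, with value iteration run to convergence. Equivalently, $\hat v(B)$ is the scoring probability of the fitted chain, which leaves each cell by a uniformly chosen training action.

For $x\in B$, we write $\lambda(x)=\lambda_B=n\nu(B)$ for the expected count. We write $\Pi\phi$ for the function obtained by averaging $\phi$ over each cell with respect to $\nu$, and $\bar v=\Pi v$.

### 2.3 Number of game states in earlier work

Equation (1) is known in reinforcement learning as batch temporal difference learning. For a fixed finite chain, Mannor et al. (2007) approximate its bias and variance. Grünewälder and Obermayer (2011) prove that it is unbiased for acyclic chains, and Cheikhi and Russo (2023) characterise its asymptotic variance. The recent preprint arXiv:2612.33974 studies estimation error in player metrics for football and basketball.

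For continuous states, Shi et al. (2022) prove asymptotic normality with a growing basis. Their remainder is of order $M/n$ up to a logarithm, which requires $M\ll\sqrt n$. Kallus and Uehara (2022) use sample splitting and require the product of two estimation errors to be $o(n^{-1/2})$. At the usual nonparametric rates on a two-dimensional pitch, this asks for $\alpha>1$.

More is known if every possession consists of a single shot. Then $R$ is the expected conditional covariance of mark and outcome. For that functional, the threshold $\alpha=1/2$ in two dimensions and estimators that work above it are due to Robins et al. (2008, 2009); see also Newey and Robins (2018). Our contribution is to reach this threshold for possessions of arbitrary length, where every estimated value depends on the others through (1). To our knowledge, this has not been done before. No sample splitting is needed.

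### 2.4 Quantifying the rating quality

We consider three ratings. The ordinary and the corrected rating use the training actions:
$$\hat R=\frac1n\sum_ea_e\,\Delta_e\hat v,\qquad \tilde R=\frac1n\sum_ea_e\,\frac{K_e}{K_e-1}\,\Delta_e\hat v .$$
Here $K_e$ is the count of the cell in which $e$ starts, and terms with $K_e=1$ are zero. The factor $K_e/(K_e-1)$ compares an action with the *other* actions from its cell. This is the leave-one-out idea behind jackknife instrumental variables (Angrist et al., 1999).

The held-out rating $\check R=\frac1{n'}\sum_ea_e\Delta_e\hat v$ sums over an independent Poisson sample of possessions with mean size $n'$.

Like van Arem et al. (2026), we compare a rating with the one that the true values would give to the same actions. Our true values do not depend on a grid. We write $R^\circ=\frac1n\sum_ea_e\Delta_ev$ for this reference rating, and $\check R^\circ$ for its held-out counterpart.

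## 3 Theoretical results

We treat the bias and the variance separately and then combine them. The first two results put no restriction on the relation between $M$ and $n$.

### 3.1 Bias

Define
$$\kappa(x)=\frac{1-\mathrm e^{-\lambda(x)}}{\lambda(x)}.$$
This is the mean of $1/K$ if $K-1$ is Poisson with mean $\lambda(x)$.

**Proposition 1.** *For every $n\ge1$, every grid and every $x$,*
$$\big|\mathbb E\hat v(x)-(1-\mathrm e^{-\lambda(x)})\bar v(x)\big|\le CM^{-\alpha},$$
$$\Big|\mathbb E\hat R-\int(1-\kappa)\rho\,d\nu\Big|\le CM^{-\alpha},\qquad\Big|\mathbb E\tilde R-\int(1-\mathrm e^{-\lambda})\rho\,d\nu\Big|\le CM^{-\alpha}.$$

The bias has two sources. Discretisation contributes at most the order $M^{-\alpha}$. In addition, a training action helps to set its own baseline and thereby loses the fraction $\kappa\approx1/\lambda$ of its value. The correction reduces this fraction to $\mathrm e^{-\lambda}$. Although the error of every cell is passed on through (1), this propagation adds no further bias.

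### 3.2 Variance

**Proposition 2.** *For every $n\ge1$ and every grid, the variances of $\hat R$ and $\tilde R$ are at most $C(1/n+1/M)$.*

Ratings therefore do not become noisy on fine grids, even when the individual $xT$-values do. Since $\int\kappa\,d\nu\le M/n$, the ordinary rating is consistent whenever $M\to\infty$ and $M/n\to0$.

If $M$ is proportional to $n$, the rating concentrates around $\int(1-\kappa)\rho\,d\nu$ instead. It then systematically discounts threat that is created from rarely visited areas.

### 3.3 Rating error

The leading error term involves a function $r$, which measures how an error in one location propagates to the rating. Write $\nu(dy)=f(y)\mu(dy)$, and let $r$ be the unique bounded solution of
$$f(y)\big(\bar a(y)+r(y)\big)=\int\big(t_a(x,y)+t(x,y)r(x)\big)\nu(dx).\tag{2}$$
It plays the role of the density ratio in Kallus and Uehara (2022). Put
$$W=\frac1n\sum_er(x_e)\,\Delta_ev,$$
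with the sum over the training actions. This variable does not involve the grid. It has mean zero and variance $n^{-1}\int r^2\sigma^2d\nu$, where $\sigma^2(x)=\mathbb E_x(\Delta_ev)^2$.

Given a level $\Lambda$, call a cell *thin* if $\lambda_B<\Lambda$. Let $p$ be the total $\nu$-measure of the thin cells, so that $np$ is the expected number of actions from them.

**Theorem 3.** *There is a constant $A$, depending only on $C_0,\gamma,\alpha$, such that the following holds for every $n\ge3$, every grid and every $\Lambda\ge A\log n$. Let*
$$\varepsilon=\sqrt{\frac{\log n}{\Lambda}}+M^{-\alpha/2}+\sqrt p,\qquad D=M^{-\alpha}+p+\frac{\varepsilon}{\sqrt n}.$$
*Then, with $\|\cdot\|_2$ denoting the root mean square,*
$$\|\tilde R-R^\circ-W\|_2\le CD,$$
$$\Big\|\hat R-R^\circ-W+\int\kappa\rho\,d\nu\Big\|_2\le CD,$$
$$\|\check R-\check R^\circ-W\|_2\le C\Big(D+\frac{\varepsilon}{\sqrt{n'}}\Big).$$

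Call a sequence of grids *admissible* if
$$\sqrt n\,M^{-\alpha}\to0\qquad\text{and}\qquad\sqrt n\,p\to0\ \text{ for some }\Lambda\text{ with }\Lambda/\log n\to\infty.$$
On admissible grids, $D=o(n^{-1/2})$. If the density of $\mu$ is bounded away from zero, all grids with
$$n^{1/(2\alpha)}\ll M\ll n/\log n$$
are admissible. This range is non-empty exactly when $\alpha>1/2$.

The theorem also determines how the quartile assignment depends on the grid. Consider finitely many players, indexed by $i$. Let $\psi_i$ be the sum of $(a^{(i)}_e+r_i(x_e))\Delta_ev$ over one possession.

**Corollary 4.** *On admissible grids, the vector with entries $\sqrt n(\tilde R_i-R_i^\circ)$ converges to a centred normal law with covariances $\int r_ir_j\sigma^2d\nu$. The same holds for the held-out ratings if $n'/n$ is bounded away from zero.*

*Suppose also that $\mathbb E(\psi_i-\psi_j)^2>0$ for all $i\ne j$. Then, with probability tending to one, the corrected ratings on any two admissible sequences of grids order all players identically.*

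The second statement holds even if several players have the same long-run rating. Some players may then be placed in the wrong quartile, but every admissible grid misplaces the same ones.

## 4 Examples

### 4.1 Necessity of the conditions

Consider the *shot model*, in which $t=0$, $g(x)=3/8+x_1/4$ and $\bar a=1-g$. Let the conditional covariance of mark and outcome be $1/16$, so that $R=1/16$. The model satisfies the assumptions with $\alpha=1$ for any $\mu$ as in (A1).

**Proposition 5.** *In the shot model, for every $n\ge1$ and every grid,*
$$R-\mathbb E\tilde R\ge c\Big(\frac1M+\int\mathrm e^{-\lambda}d\nu\Big),\qquad R-\mathbb E\hat R\ge c\Big(\frac1M+\frac M{M+n}\Big)\ge\frac{c'}{\sqrt n}.$$

Without the correction, no grid makes the bias negligible. With the correction, a bias of $o(n^{-1/2})$ requires $M\gg\sqrt n$. It also requires $\sqrt n\,p\to0$ for every fixed $\Lambda$. For $\alpha=1$, admissibility is thus necessary up to the logarithmic size of $\Lambda$.

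### 4.2 Largest error versus rating error

Next, let the density of play vanish at one point. We choose it so that the standard error in the least visited cell is of order $M/\sqrt n$, the scaling reported by van Arem et al. (2026).

**Proposition 6.** *Consider the shot model with $\mu(dx)=\frac32|x|^2dx$ and grids of squares.*

1. *If $\|\hat v-\bar v\|_\infty\to0$ in probability, then $M=o(\sqrt n)$, and hence $\sqrt n\,(R-\mathbb E\tilde R)\to\infty$.*
2. *All grids with $\sqrt n\ll M\ll n^{3/4}/\log^2n$ are admissible. On these grids, $\|\hat v-\bar v\|_\infty\ge3/8$ with probability tending to one.*

The two notions of quality are incompatible here. Every grid on which the largest error vanishes gives ratings whose bias exceeds their noise.

### 4.3 Smoothness

The following is a case of the lower bound of Robins et al. (2009). We include its short proof for our sampling scheme.

**Proposition 7.** *Let $\alpha<1/2$. For every estimator $R'$ and every $n\ge1$, some model satisfying (A1)–(A3) has $\mathbb E|R'-R|\ge c\,n^{-2\alpha/(1+2\alpha)}$.*

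This rate is slower than $n^{-1/2}$. No method can therefore lower the smoothness threshold that the corrected rating attains.

## 5 Application

### 5.1 Rating players on the training data

A club may train its model on the same seasons in which it rates players. By Proposition 1, the actions then lose the following shares of their value.

| Expected actions in the cell | 1 | 3 | 10 | 100 |
|---|---|---|---|---|
| Ordinary rating | 63.2% | 31.7% | 10.0% | 1.0% |
| Corrected rating | 36.8% | 5.0% | 0.005% | negligible |

A simulation that trains on synthetic possessions and rates real actions does not show this effect. This gives a first rule of thumb. *If a rated action is part of the training data, multiply its value by $K/(K-1)$, where $K$ is the number of training actions from its cell.*

### 5.2 Selecting the grid

For Lipschitz dynamics, admissibility gives a second rule. *Use many more than $\sqrt N$ cells, as long as far fewer than $\sqrt N$ actions come from cells with only a logarithmic number of visits.*

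For a season of 620,000 actions, $\sqrt N\approx790$. The rule concerns orders of magnitude, since the constants depend on how quickly play varies across the pitch.

For a short held-out tournament, the term $\varepsilon/\sqrt{n'}$ in Theorem 3 may exceed $W$. There are then fewer actions over which errors can cancel. On admissible grids, the term remains small compared with $1/\sqrt{n'}$, the order of the sampling error of the tournament itself.

## 6 Discussion

We set out to find how the error of a player rating depends on the grid, and when it stops doing so. Apart from discretisation, the grid biases the ratings through a single explicit shrinkage factor. After a leave-one-out correction, there is a wide range of grids that all have the same limiting error and give the same ranking.

These findings do not contradict the simulations of van Arem et al. (2026), which compare an estimate with a ground truth on the same grid. The largest error remains the relevant measure when individual cells are interpreted. For ratings, a threshold on that error cannot in general be transferred from one grid to another.

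The analysis has limitations. It assumes that ball position is a Markov state, that actions have a bounded smooth density, and that the number of possessions is Poisson. We have not calibrated the constants on match data, so we make no claim about the number of seasons that a specific grid needs. The boundary case $\alpha=1/2$ and the exact limiting variance for $M$ proportional to $n$ are left open.

## Data availability

No data were used in this study.

## Appendix: Proofs of propositions and theorems

### A.1 Preliminaries

Let $P$ be the law of a possession. The training data form a Poisson process $\eta$ with intensity $nP$. We use two standard facts (Last and Penrose, 2017, Chapters 4 and 18). The *Mecke formula* states that, for $F\ge0$,
$$\mathbb E\sum_{\omega_1,\dots,\omega_k\in\eta\text{ distinct}}F\big(\omega_1,\dots,\omega_k,\eta\setminus\{\omega_1,\dots,\omega_k\}\big)=n^k\int\mathbb EF(\omega_1,\dots,\omega_k,\eta)\,dP^k.$$
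The *Poincaré inequality* states that, for square-integrable $F$,
$$\operatorname{Var}F\le n\,\mathbb E\big(F(\eta+\omega)-F(\eta)\big)^2,$$
where $\omega\sim P$ is independent of $\eta$.

By (A2), $\nu(\mathcal X)\le1/(1-\gamma)$. The density $f(y)=1+\int t(x,y)\nu(dx)$ is $\alpha$-Hölder and lies in $[1,C]$. Hence $\nu(B)\le C/M$ for every cell.

The operator $\phi\mapsto f^{-1}\int t(x,\cdot)\phi(x)\nu(dx)$ has supremum norm at most $1-1/C$. So (2) has a unique bounded solution. By their defining equations, $v$ and $r$ are $\alpha$-Hölder with norms at most $C$. For bounded $\phi$ that vanish at goal and loss, (2) gives
$$\mathbb E\sum_{e\in\omega}(a_e+r(x_e))\Delta_e\phi=0.\tag{3}$$

If $\phi$ has $\alpha$-Hölder norm at most $C$ and $w$ is constant on cells with $|w|\le1$, then
$$\Big|\int w\phi\,(v-\bar v)\,d\nu\Big|=\Big|\int w(\phi-\Pi\phi)(v-\bar v)\,d\nu\Big|\le CM^{-\alpha}.\tag{4}$$

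Let $P^x$ be the law of a possession with a tagged action $e_0$ that starts at $x$, defined as follows. Its future is the chain from $x$. Its past is an independent backward chain, which at $y$ stops with probability $1/f(y)$ and moves to $dz$ with probability $t(z,y)\nu(dz)/f(y)$. Multiplying out the transition densities shows that
$$\mathbb E\sum_{e\in\omega}F(\omega,e)=\int\mathbb E^xF(\omega,e_0)\,\nu(dx).\tag{5}$$

Under $P$ and $P^x$, the number of actions $L$ has uniformly geometric tails. Each forward or backward step lands in a given cell with probability at most $C/M$. By the Cauchy–Schwarz inequality and (5),
$$\mathbb E\Big(\sum_{e\in\omega}|\phi(x_e)|\Big)^2\le\mathbb E\Big[L\sum_{e\in\omega}\phi(x_e)^2\Big]\le C\int\phi^2d\nu.\tag{6}$$

### A.2 A comparison for the fitted chain

Give every action an independent uniform label in $(0,1)$.

**Real trials.** Fix $x$, a number $\theta\in(0,1]$ and a side, either *own* or *rival*. Add to $\eta$ a possession drawn from $P^x$, and give its tagged action $e_0$ the label $\theta$. The *rival* of $e_0$ is the action with the smallest label in the cell of $x$, provided that this label is below $\theta$.

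If there is no rival, the outcome is *void*. Otherwise, a walk starts at the end of $e_0$ or of the rival, according to the side. In a cell not used before, the walk takes the action with the smallest label. In a used cell, including the cell of $x$, it makes a fresh uniform choice. The outcome is then goal or loss. Given the unlabelled data, this walk is a run of the fitted chain.

We need two variants.

- An *untagged* trial adds no possession, and has $\theta=1$ and side rival. It ends in a goal with probability $\mathbb E\hat v(x)$.
- A *pair* of trials, at points in different cells, adds both possessions and runs the trials in turn. Both starting cells count as used from the outset, and the cells of the first walk count as used for the second. Given the unlabelled data, the two outcomes are independent.

**Ideal trials.** An ideal trial starts from the tagged possession alone and creates rivals as they are needed. Each step has a cell $B$ and an *incumbent* action from $B$ with label $U$. The first incumbent is $e_0$. Every later incumbent is the successor, within its own possession, of the action just taken. In an untagged trial, the first step has $U=1$ and no incumbent.

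At each step, draw an independent exponential variable $\tau$ with rate $\lambda_B$. If $\tau<U$, draw $x'$ from $\nu$ conditioned on $B$, and draw a new possession from $P^{x'}$. Its tagged action receives the label $\tau$ and is the rival.

The first step is resolved as in a real trial. At later steps, the walk takes the rival if there is one, and the incumbent otherwise. In a pair, the two ideal trials are independent.

**Lemma A.** *For a trial, an untagged trial or a pair, the joint law of the outcomes and of the marks of the initially tagged actions differs from its ideal counterpart by at most $C/M$ in total variation.*

*Proof.* The *record* of the ideal trial or pair lists its labelled possessions, their tagged actions and its steps. Let $B_j$ be the cell at step $j$, and let $m_j=\min(U_j,\tau_j)$.

A step without a rival has probability $\exp(-\lambda_{B_j}m_j)$. A step with a rival has law
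$$\exp(-\lambda_{B_j}m_j)\,n\,dm_j\,\nu(dx')\,P^{x'}(d\omega).$$
By (5), given the initial possessions, a record with rival possessions $\omega_1,\dots,\omega_k$ therefore has law
$$\exp\Big(-\sum_j\lambda_{B_j}m_j\Big)\prod_{i=1}^knP(d\omega_i),\tag{7}$$
with counting measure on the choices of tagged actions.

Call a record *clean* if no two of its actions start in the same cell, apart from a rival and the incumbent at the same step. The cells $B_j$ of a clean record are distinct.

Suppose that $\eta$ contains the rival possessions of a clean record. Suppose also that no other possession of $\eta$ has an action from any $B_j$ with a label below $m_j$. Then the real trial or pair follows this record. Since the real walks determine the record, this happens for at most one record.

For a Poisson process with intensity $nP$, the condition on the other possessions has probability
$$\exp\big(-nP(\text{some action from some }B_j\text{ has label below }m_j)\big)\ge\exp\Big(-\sum_j\lambda_{B_j}m_j\Big),$$
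by the union bound. Comparing with (7), the Mecke formula shows that every value of the outcomes and marks is at least as likely in reality as it is ideally with a clean record. Both laws have total mass one. Their distance is therefore at most the probability that the ideal record is not clean.

Generate each possession of the record when it is introduced, one forward or backward draw at a time. Let $H$ be the total number of draws. A record can only fail to be clean if some draw lands in a cell that is already occupied. Before draw $i$, at most $i+1$ cells are occupied. The failure probability is thus at most
$$\sum_i\mathbb P(H\ge i)\,\frac{C(i+1)}M\le\frac{C\,\mathbb EH^2}{M}.$$

An ideal walk reaches step $j$ with probability at most $\gamma^{j-1}$, because the choice of an action does not depend on its end. Given everything drawn earlier, the possession introduced at that step has a length with bounded second moment. Minkowski's inequality gives $\|H\|_2\le C+C\sum_j\gamma^{(j-1)/2}\le C$. ∎

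### A.3 Bias and variance

**Proof of Proposition 1.** Let $u(y)$ be the probability that an ideal walk arriving at $y$ ends in a goal. The incumbent is taken with probability $\int_0^1\mathrm e^{-\lambda s}ds=\kappa$. Hence
$$u=\kappa(g+Tu)+(1-\kappa)\Pi(g+Tu).$$
This has the form of a multi-step temporal difference equation. Sutton and Singh (1994) drew a related link between counting estimates and a trace parameter of one over the visit count.

Put $q=(1-\kappa)(v-\bar v)$. Subtracting $v=g+Tv$ gives
$$u-v=\big(\kappa+(1-\kappa)\Pi\big)T(u-v)-q.$$
By (4) with $\phi=t(x,\cdot)/f$, we have $\|Tq\|_\infty\le CM^{-\alpha}$. Applying $T$ to the display and using (A2) gives $\|T(u-v)\|_\infty\le CM^{-\alpha}$. Thus, uniformly,
$$g+Tu=v+O(M^{-\alpha}),\qquad u=v-q+O(M^{-\alpha}).\tag{8}$$

An ideal untagged trial scores with probability $(1-\mathrm e^{-\lambda})\Pi(g+Tu)$. Lemma A, (8) and $1/M\le M^{-\alpha}$ prove the first claim.

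For a training action $e$, let $b_e$ be the average of $\hat v(y_{e'})$ over the other actions $e'$ from its cell. Define
$$Z_e^\theta=\big(1-(1-\theta)^{K_e-1}\big)\big(\hat v(y_e)-b_e\big),\qquad R^\theta=\frac1n\sum_ea_eZ_e^\theta,$$
with $Z^\theta_e=0$ if $K_e=1$. By (1), $\Delta_e\hat v=(1-1/K_e)(\hat v(y_e)-b_e)$. Consequently,
$$\tilde R=R^1,\qquad\hat R=\int_0^1R^\theta\,d\theta.\tag{9}$$

Given the unlabelled data, $Z^\theta_{e_0}$ is the scoring probability of the own trial minus that of the rival trial. The Mecke formula, (5) and Lemma A therefore give $\mathbb ER^\theta=I_\theta+O(1/M)$, where
$$I_\theta=\int(1-\mathrm e^{-\theta\lambda(x)})\Big(\mathbb E_x[a_eu(y_e)]-\bar a(x)\,\Pi(g+Tu)(x)\Big)\nu(dx).$$

By (8) and (4) with $\phi=t_a(x,\cdot)/f$, we may replace $u$ by $v$ in the first term at a cost of $O(M^{-\alpha})$. By (8) and (4) with $\phi=\bar a$, we may replace $\Pi(g+Tu)$ by $v$ at the same cost. Hence
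$$I_\theta=\int(1-\mathrm e^{-\theta\lambda})\rho\,d\nu+O(M^{-\alpha}).$$
Both remaining claims follow from (9). ∎

**Proof of Proposition 2.** Expand $(R^\theta)^2$ as a sum over pairs of actions, and note that $|Z_e^\theta|\le1$. Pairs within one possession contribute at most $\mathbb EL^2/n$ to the expectation.

For pairs from different possessions, the Mecke formula and (5) give an integral over two tagged points with respect to $\nu\otimes\nu$. Points in the same cell have total measure at most $C/M$. For points in different cells, the product $Z^\theta_{e_0}Z^\theta_{e_0'}$ is a signed sum of four probabilities for pairs of trials. By Lemma A, the integral is $I_\theta^2+O(1/M)$.

Since $\mathbb ER^\theta=I_\theta+O(1/M)$, we obtain $\operatorname{Var}R^\theta\le C(1/n+1/M)$, uniformly in $\theta$. Now use (9) and Jensen's inequality. ∎

### A.4 Rating error

**Proof of Theorem 3.** If all cells are thin, then $p\ge1$ and $\varepsilon\ge1$, and the bounds follow from $|\Delta_e\hat v|\le1$. So assume that some cell is not thin. Then $\Lambda\le Cn$, and hence $\varepsilon\ge c/\sqrt n$. Call the cells that are not thin *full*. There are at most $Cn$ of them.

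*Step 1: a likely event.* Let $\bar r=\Pi r$ on full cells and $\bar r=0$ on thin cells. For a full cell $B$, let $S_B$ be the number of possessions that start in $B$. Let $E_B$ be the number that end with an action from $B$. Define
$$\zeta_B=\sum_{e\text{ from }B}\Delta_e\bar v,\qquad\xi_B=\sum_{e}(a_e+\bar r(x_e))\Delta_e1_B,$$
$$\xi'_B=n\,\mathbb E\sum_{e\in\omega}a_e\Delta_e1_B+\sum_e\bar r(x_e)\Delta_e1_B.$$
Sums without a specified range run over the training actions.

We have $\mathbb EK_B=\lambda_B$, $\mathbb ES_B\ge c\lambda_B$ and $\mathbb EE_B\ge(1-\gamma)\lambda_B$. Since $\mathbb E_x\Delta_ev=0$, also $|\mathbb E\zeta_B|\le CM^{-\alpha/2}\lambda_B$. By (3) and the boundedness of $t$,
$$|\mathbb E\xi_B|=|\mathbb E\xi'_B|=n\Big|\mathbb E\sum_{e\in\omega}(\bar r-r)(x_e)\Delta_e1_B\Big|\le C(M^{-\alpha/2}+p)\lambda_B.$$

Up to a constant, each of these six variables has the form $\sum_{\omega\in\eta}\phi(\omega)$ with $|\phi|\le CL_B$. Here $L_B$ is the number of actions of $\omega$ from $B$, and $P(L_B\ge j)\le\nu(B)\gamma^{j-1}$. For $|s|\le c$, the centred cumulant generating function therefore satisfies
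$$n\,\mathbb E(\mathrm e^{s\phi}-1-s\phi)\le C\lambda_Bs^2.$$

For $z\le1$, a deviation from the mean of more than $z\lambda_B$ thus has probability at most $2\exp(-cz^2\lambda_B)$. Take $z=C_1\sqrt{\log n/\Lambda}$, with $C_1$ large and then $A$ large. We obtain an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le Cn^{-6}$, on which every full cell satisfies $K_B\ge2$ and
$$c\lambda_B\le S_B,E_B\le K_B\le C\lambda_B,\qquad|\zeta_B|,|\xi_B|,|\xi'_B|\le C\varepsilon\lambda_B.\tag{10}$$

The sums and increments below are bounded by $C(N+n+L)$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C/n\le C\varepsilon^2$ to their second moments.

*Step 2: removing the thin cells.* Let $v^*$ equal $\bar v$ on thin cells, solve (1) on non-empty full cells, and vanish on empty full cells. It is unique and lies in $[0,1]$, because the fitted chain terminates from every non-empty cell. Define
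$$F=\sum_ea_e\Delta_ev^*,\qquad G=\sum_{e\text{ from a full cell},\ K_e\ge2}\frac{a_e\Delta_ev^*}{K_e-1},\qquad F'=n\,\mathbb E_\omega\sum_{e\in\omega}a_e\Delta_ev^*,$$
where $\mathbb E_\omega$ averages over a fresh possession only.

Let $h=|\hat v-v^*|$, and let $N_0$ be the number of actions from thin cells. On a full cell, $K_Bh(B)\le\sum_{e\text{ from }B}h(y_e)$. Exactly $K_B-S_B$ actions end in any cell $B$. Summing over the full cells gives
$$\sum_{B\text{ full}}S_Bh(B)\le N_0.$$
On $\mathcal G$, it follows that $\sum_BK_Bh(B)\le CN_0$ and $n\int h\,d\nu\le CN_0+np$. By (6), $\|N_0\|_2\le np+C\sqrt{np}$. Therefore
$$\|\hat R-F/n\|_2+\|\tilde R-(F+G)/n\|_2+\|\mathbb E[\check R\mid\eta]-F'/n\|_2\le C(p+\varepsilon/\sqrt n).\tag{11}$$

Next, $\phi=v^*-\bar v$ vanishes on thin cells. On full cells it satisfies
$$K_B\phi(B)=\sum_{e\text{ from }B}\phi(y_e)+\zeta_B.$$
At a full cell where $|\phi|$ is maximal, this gives $E_B\|\phi\|_\infty\le|\zeta_B|$. Hence, on $\mathcal G$,
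$$\|v^*-v\|_\infty\le C\varepsilon.\tag{12}$$

*Step 3: adding one possession.* Suppose that $\eta\in\mathcal G$. Add a possession $\omega$ with $L$ actions, of which $L_0$ start in thin cells. Let $v^+$ be the new value of $v^*$, let $d=v^+-v^*$, and let $\partial$ denote the resulting change in a statistic.

The function $d$ vanishes on thin cells. On full cells, subtracting the two versions of (1) gives
$$K_Bd(B)=\sum_{e\text{ of }\eta\text{ from }B}d(y_e)+\sum_{e\in\omega\text{ from }B}\Delta_ev^+.$$
Summing absolute values as in Step 2 gives $\sum_{B\text{ full}}S_B|d(B)|\le L$. Hence
$$\sum_B\lambda_B|d(B)|\le CL,\qquad\|d\|_\infty\le CL/\Lambda.\tag{13}$$

The same equations give
$$\sum_{e\text{ of }\eta}\bar r(x_e)\Delta_ed=-\sum_{e\in\omega}\bar r(x_e)\Delta_ev^+.$$
We thus have the exact identities
$$\partial F=\sum_{e\in\omega}(a_e+\bar r(x_e))\Delta_ev^++\sum_{B\text{ full}}\xi_Bd(B),$$
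$$\partial F'=\sum_{e\in\omega}\bar r(x_e)\Delta_ev^++\sum_{B\text{ full}}\xi_B'd(B).$$

By (10) and (13), the sums over cells are at most $C\varepsilon L$ in absolute value. By (12) and (13), $\|v^+-v\|_\infty\le C(\varepsilon+L/\Lambda)$. Also, $|\bar r-r|\le C\varepsilon$ on full cells, and $1/\Lambda\le\varepsilon$. It follows that
$$|\partial(F-nR^\circ-nW)|+|\partial(F'-nW)|\le C(\varepsilon L^2+L_0).$$

The change in $G$ has three parts.

- The new actions contribute at most $CL/\Lambda$.
- The change from $v^*$ to $v^+$ contributes at most $(C/\Lambda)\sum_BK_B|d(B)|\le CL/\Lambda$.
- Adding $j$ actions to a full cell changes its denominator, which contributes at most $K_Bj/(K_B-1)^2\le Cj/\Lambda$.

So $|\partial G|\le C\varepsilon L$.

Now $\mathbb EL^4\le C$, and $\mathbb EL_0^2\le Cp$ by (6). The Poincaré inequality shows that each of
$$F/n-R^\circ-W,\qquad G/n,\qquad F'/n-W$$
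has variance at most $C\varepsilon^2/n$.

*Step 4: conclusion.* We have $\mathbb ER^\circ=R$, $\mathbb EW=0$ and
$$\int\mathrm e^{-\lambda}d\nu\le p+C\mathrm e^{-\Lambda}\le CD.$$
By Proposition 1, the variables in the first two claims have means of at most $CD$ in absolute value. By (11) and Step 3, their standard deviations are at most $CD$. This proves the first two claims.

For the third, Proposition 1 and (4) give
$$|\mathbb E\check R-R|\le C\Big(M^{-\alpha}+\int\mathrm e^{-\lambda}d\nu\Big).$$
As before, it follows that $\|\mathbb E[\check R\mid\eta]-R-W\|_2\le CD$. Moreover, (6) gives
$$\operatorname{Var}(\check R-\check R^\circ\mid\eta)\le\frac C{n'}\int(\hat v-v)^2d\nu.$$
By (12) and the bound on $\int h\,d\nu$ in Step 2, the integral has expectation at most $C\varepsilon^2$. ∎

**Proof of Corollary 4.** By Theorem 3, $\tilde R_i-R_i^\circ=W_i+o_P(n^{-1/2})$, and likewise for the held-out ratings. The central limit theorem for Poisson sums applies to $(W_i)_i$. Its covariances are as stated because the $\Delta_ev$ are martingale differences along a possession.

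On either sequence of grids,
$$\tilde R_i-\tilde R_j=\frac1n\sum_{\omega\in\eta}(\psi_i-\psi_j)(\omega)+o_P(n^{-1/2}).$$
The leading term is common to both grids. After centring, it is asymptotically normal with a standard deviation of exact order $n^{-1/2}$. It therefore lies within $o(n^{-1/2})$ of zero with vanishing probability. With probability tending to one, both grids give the same sign for each of the finitely many pairs. ∎

### A.5 Examples

**Proof of Proposition 5.** Here $\nu=\mu$ and $v=g$. Let $V_B\le1/64$ be the variance of $v$ on $B$ under $\nu$. Seen from a tagged shot, the other shots in its cell form an independent Poisson sample. Since $\bar a=1-v$,
$$\mathbb E\tilde R=\sum_B\nu(B)(1-\mathrm e^{-\lambda_B})\big(\tfrac1{16}-V_B\big).$$
The same formula holds for $\hat R$ with $\kappa$ in place of $\mathrm e^{-\lambda}$. Hence
$$R-\mathbb E\tilde R\ge\int(v-\bar v)^2d\nu+\tfrac3{64}\int\mathrm e^{-\lambda}d\nu,$$
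and likewise for $\hat R$.

Each cell has width at least $1/(C_0\sqrt M)$, so $\nu\{|v-\bar v|\le s\}\le8C_0^2s\sqrt M$. Taking $s=1/(16C_0^2\sqrt M)$ gives $\int(v-\bar v)^2d\nu\ge c/M$. Finally, $\kappa\ge1/(1+\lambda)$ and $\lambda\le C_0n/M$, which gives $\kappa\ge cM/(M+n)$. ∎

**Proof of Proposition 6.** The cell at the origin has measure $M^{-2}$, so it is empty with probability $\exp(-n/M^2)$. In that event, its error is at least $3/8$. Together with Proposition 5, this proves both statements about the largest error.

The average of $|y|^2$ over a cell is at least a third of its maximum there. Hence $\lambda(x)\ge n|x|^2/(2M)$, and the thin cells lie in the set $\{|x|^2<2M\Lambda/n\}$. It follows that $p\le C(M\Lambda/n)^2$. With $\Lambda=\log^2n$, the stated grids are admissible. ∎

**Proof of Proposition 7.** Let $t=0$ and let $\mu$ be uniform. Divide the pitch into $k^2$ squares, where $k=\lceil n^{1/(1+2\alpha)}\rceil$. Fix a non-zero Lipschitz function that vanishes on the boundary of the unit square. Let $h$ consist of one rescaled copy of it in each square, with height $c_1k^{-\alpha}$ and an independent random sign.

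Given $x$, let the mark $a$ and the goal indicator $Y$ have joint probabilities
$$\tfrac14\big(1+2(a+Y-1)h(x)\big).$$
For small $c_1$, the assumptions hold, with $g=\bar a=(1+h)/2$ and
$$R=-\tfrac14\int h^2\le-c\,k^{-2\alpha}.$$
For $h=0$, we have $R=0$.

Let $q\le c_1^2k^{-2-2\alpha}$ be the integral of $h^2$ over one square, and let $h'$ be an independent copy of $h$. The likelihood ratio of the mixture over signs with respect to $h=0$ has second moment
$$\mathbb E\exp\Big(2n\int hh'\Big)=\cosh(2nq)^{k^2}\le\exp(2n^2q^2k^2)\le\exp(2c_1^4).$$
For small $c_1$, the total variation distance between the two laws is thus at most $1/2$. Le Cam's two-point argument gives a risk of at least $ck^{-2\alpha}$. ∎
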